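# On the Convergence of PolyStep: A Counterexample and Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStep is a forward-only optimizer that moves blocks of parameters along softmax-weighted polytope directions. The main theorem of *Training Non-Differentiable Networks via Optimal Transport* (Theorem 4.3) makes two assertions for every piecewise-smooth loss: the squared smoothed gradient decays at rate $O(\log T/\sqrt T)$, and all limit points are stationary.

**The theorem is false, so it has no proof at full strength.** We give a short counterexample to both assertions, built from a maximum of three linear functions. It works for all radii and initial temperatures, from every initialization in a prescribed ball, and for every realization of the randomness. A second example refutes the rate with a single block. We then prove two weaker statements by elementary arguments. The unchanged algorithm satisfies both assertions when the gradient is Lipschitz, with no logarithm in the rate, and on piecewise-smooth losses with regular pieces it satisfies the rate up to an explicit extra term. A modified algorithm attains the stated rate for a fixed smoothing of any bounded measurable loss.

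## 1 Introduction

Spikes, rounding and hard routing produce losses with kinks and jumps. The source paper (Anonymous) proposes PolyStep for such losses and supports it with a convergence theorem. Its proof treats the softmax step as an approximate gradient step on a smoothed loss.

That approximation fails at a kink. Consider

$$F(x_1,x_2,x_3)=x_1+x_2+x_3-2\min(x_1,x_2,x_3).$$

Lowering all three variables together lowers $F$, so $F$ has no stationary point. In any one variable, however, $F$ is a symmetric V centered at the smaller of the other two. PolyStep probes one block at a time. If the variables lie in different blocks, it only pulls them toward one another.

The contributions of this note are:

- **A disproof.** Both conclusions fail with three or more blocks (Theorem 4.4). The rate fails with any number of blocks (Proposition 4.8).
- **A corrected theorem for the same algorithm.** Its proof is pathwise and needs no transversality, Stein identity or supermartingale theorem (Theorem 4.6).
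- **A corrected algorithm for the same losses.** It has the claimed rate for a fixed surrogate (Proposition 4.9).

Section 2 covers earlier work, Section 3 fixes the algorithm, Section 4 states the results, and Section 5 gives their limits.

## 2 Background and Related Work

### 2.1 Polytope Search

PolyStep descends from the Sinkhorn Step of Le et al. (2023), who analyze smooth objectives. The closest work is a later version of the source paper (Le, 2026). It gives, in place of the theorem studied here, a conditional fixed-temperature bound with a bias floor. It also observes that conservative-gradient calculus does not apply at jumps, and that blockwise smoothing differs from joint smoothing. Our examples have no jumps, and the first turns that difference into a failure of convergence.

The hyperbolic-tangent identity in Lemma 4.3 appears in Nguyen et al. (2026). We know of no earlier counterexample to the original statement, although we have not examined these two papers in full.

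### 2.2 Coordinate and Zeroth-Order Methods

It is classical that coordinate methods can stall on nonsmooth convex functions. Our $F$ is a three-variable relative of Warga's (1963) example $|x-y|-\min(x,y)$; see Shi et al. (2016). What we add is that rotations, jitter, finite probes and simultaneous updates never escape the trap.

The positive results use standard ideas. Theorem 4.6 views the update as finite differencing in an orthonormal frame (Kozak et al., 2021) and follows the analysis of gradient descent with errors (Bertsekas & Tsitsiklis, 2000). Proposition 4.9 is the Gaussian-smoothing argument of Ghadimi & Lan (2013) and Nesterov & Spokoiny (2017). Its choice of probe radius is a Gaussian analogue of the tail-kernel identity of Le (2026). None of these results is used as a black box.

## 3 Algorithm

### 3.1 Problem Formulation

Split $\theta\in\mathbb R^d$ into $P$ blocks, or particles, $\theta^i\in\mathbb R^n$, where $n=d_p\ge2$. Let $\iota_i$ insert a vector into block $i$. The hyperparameters are $\varepsilon_0,r_s,r_p>0$, $\eta_{\max}\in(0,1)$ and an integer $K\ge1$. Put

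$$\varepsilon_t=\frac{\varepsilon_0}{\sqrt{t+1}},\qquad s_\pm=r_p(1\pm\eta_{\max}),\qquad \lambda_k=\frac{k}{K+1}.$$

The mean of $\lambda_1,\dots,\lambda_K$ is $1/2$.

### 3.2 Core Optimization Step

At time $t$, write $\varepsilon=\varepsilon_t$. Block $i$ draws a uniform rotation with columns $u_1,\dots,u_n$, and an independent $s$ uniform on $[s_-,s_+]$. For $u\in\{\pm u_1,\dots,\pm u_n\}$, the costs and weights are

$$C(u)=\frac1K\sum_{k=1}^K\mathcal L(\theta_t+\varepsilon s\lambda_k\iota_iu),\qquad w(u)=\frac{e^{-C(u)/\varepsilon}}{\sum_{u'}e^{-C(u')/\varepsilon}}.$$

All blocks then move simultaneously:

$$\theta^i_{t+1}=\theta^i_t+r_s\varepsilon W^i,\qquad W^i=\sum_u w(u)\,u.$$

This is the source's Algorithm 1 under conditions (i)–(iv) of its theorem.

The surrogate is $\mathcal L_\varepsilon(\theta)=\mathbb E\,\mathcal L(\theta+\varepsilon\xi)$, where the blocks of $\xi$ are independent copies of $su_1$. Thus $\xi$ has a density. For $P=1$ this is exactly the source's formula. For $P>1$ the source leaves the embedding of the perturbation implicit, and our main counterexample does not depend on that choice.

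## 4 Theoretical Analysis

We state the claim, refute it, and then show what remains true. The ideas are given here and complete proofs are in Appendix A.

### 4.1 The Claimed Guarantee

**Definition 4.1 (Piecewise-smooth loss).** A bounded measurable $\mathcal L$ is *piecewise smooth* if it is $C^1$ outside a closed definable (for example, semialgebraic) set $\mathcal D$ of codimension at least one, and locally Lipschitz on each component of the complement, with constants uniform on compact sets.

Let $\partial^c\mathcal L(\theta)$ be the closed convex hull of the limits of gradients at points tending to $\theta$. Call $\theta$ *stationary* if $0\in\partial^c\mathcal L(\theta)$. These are the source's notions. For Lipschitz losses, stationarity is Clarke stationarity.

**Claim 4.2 (Theorem 4.3 of the source).** *If $\mathcal L$ is piecewise smooth and the iterates stay in a compact set $\mathcal K$ almost surely, then:*

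- **(R)** $\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2=O(\log T/\sqrt T)$.
- **(S)** *Every limit point of $(\theta_t)$ is stationary.*

All our results start by pairing opposite vertices.

**Lemma 4.3 (Exact step).** *Put $p_j=w(u_j)+w(-u_j)$ and $a_j=(C(u_j)-C(-u_j))/(2\varepsilon)$. Then $\sum_jp_j=1$ and*

$$W^i=-\sum_{j=1}^np_j\tanh(a_j)\,u_j.\tag{1}$$

*If $|\mathcal L(y)-\mathcal L(\theta_t)|\le G\|y-\theta_t\|$ at every probe $y$ of the block, then $|a_j|\le Gs_+/2$ and $p_j\ge e^{-Gs_+}/n$.*

*Proof.* Since $w(u_j)/w(-u_j)=e^{-2a_j}$, we have $w(u_j)-w(-u_j)=-p_j\tanh a_j$. This gives (1). Under the extra hypothesis, every cost is within $G\varepsilon s_+/2$ of $\mathcal L(\theta_t)$, which bounds $a_j$. Any two weights then have ratio at most $e^{Gs_+}$, and the largest is at least $1/(2n)$. □

### 4.2 Failure on a Piecewise-Linear Loss

**Theorem 4.4 (Both conclusions fail).** *Fix $P\ge3$, $n\ge2$, any hyperparameters, and $B>0$. Let $x_i$ be the first coordinate of $\theta^i$, and let $F(x_1,x_2,x_3)$ be as in Section 1. Define*

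$$\mathcal L=\gamma\max\{-M,\min\{F,M\}\},\qquad \gamma=\frac1{2r_s},\qquad M=3(B+s_+\varepsilon_0+1).$$

*This loss is Lipschitz, semialgebraic and piecewise smooth. For every $\|\theta_0\|\le B$ and every realization:*

1. *The trajectory has length at most $6Bn^{3/2}e^{\gamma s_+}$. It therefore stays in a fixed compact set and converges.*
2. *$\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2\ge\gamma^2/3$ for all $t$.*
3. *The limit is not stationary.*

*Proof sketch.* By (1), each $x_i$ moves at most halfway toward the smaller of the other two. The three sequences are therefore monotone and bounded, and they control all remaining motion. Meanwhile both $\mathcal L$ and $\mathcal L_\varepsilon$ have derivative $\gamma$ along $(1,1,1)$. See Appendix A.1.

**Where the original proof fails.** At $x_1=x_2=x_3=0$, opposite probes have equal costs. The step is exactly zero however small $r_p$ is, while $\|\nabla\mathcal L_\varepsilon\|\ge\gamma/\sqrt3$. This contradicts the source's Lemma A.1. The Taylor expansion behind that lemma, its Eq. 16, is invalid across a kink.

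**Robustness.** The proof applies to any temperatures in $(0,\varepsilon_0]$ and any varying step radii in $[0,r_s]$. Conclusion 2 holds for every smoothing law whose blocks have norm at most $s_+$, wherever the gradient exists. This includes perturbing one randomly chosen block.

### 4.3 Convergence Away from the Nonsmooth Set

Let $A=\sqrt P\max(r_s,s_+)$, and let $Q_t$ be the closed ball of radius $A\varepsilon_t$ about $\theta_t$. It contains the probes, the next iterate and the smoothing support.

**Lemma 4.5 (Pathwise descent).** *Suppose $\mathcal L$ is $C^1$ near $Q_t$ and $\Gamma_t:=\max_{Q_t}\|\nabla\mathcal L\|\le G$. Put $\delta_t=\operatorname{diam}\nabla\mathcal L(Q_t)$. For every realization,*

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-c_1\varepsilon_t\Gamma_t^2+c_2\varepsilon_t\delta_t^2,$$

*where $c_1,c_2>0$ depend only on $G$, the dimensions and the hyperparameters.*

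Call time $t$ a *contact* if $Q_t$ meets $\mathcal D$, and *free* otherwise. Let $N_T$ count the contacts in $\{1,\dots,T\}$.

**Theorem 4.6 (Corrected guarantee).** *Assume the hypotheses of Claim 4.2, and let $U$ be the closed $A\varepsilon_0$-neighborhood of $\mathcal K$. Suppose $\nabla\mathcal L$ is bounded on $U\setminus\mathcal D$. Suppose also that, for some $H$ and $\alpha\in[1/2,1]$,*

$$\|\nabla\mathcal L(y)-\nabla\mathcal L(y')\|\le H\|y-y'\|^\alpha\quad\text{whenever }[y,y']\subset U\setminus\mathcal D.$$

*Put $\ell_T=\log(T+1)$ if $\alpha=1/2$, and $\ell_T=1$ otherwise. The following hold with deterministic implied constants.*

*(a) Almost surely, whenever $N_T\le T/2$,*

$$\min_{1\le t\le T,\ t\text{ free}}\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2=O\Big(\frac{\ell_T+N_T}{\sqrt T}\Big).$$

*(b) If $\mathcal L$ is locally Lipschitz on $\mathbb R^d$, then*

$$\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2=O\Big(\frac{\ell_T+\sum_{t=1}^T\varepsilon_t\Pr[t\text{ is a contact}]}{\sqrt T}\Big).$$

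*(c) If $\alpha>1/2$, then (S) holds almost surely on the event that there are finitely many contacts.*

*Proof sketch.* Telescope Lemma 4.5 and bound the contact steps separately. See Appendix A.3.

Parts (a) and (c) allow jumps. Theorem 4.4 shows that neither the contact term in (b) nor the contact condition in (c) can be deleted. Taking $\mathcal D=\varnothing$ gives the following.

**Corollary 4.7 (Smooth losses).** *Claim 4.2 holds for losses whose gradient is locally Hölder with exponent $\alpha>1/2$, at the improved rate $O(1/\sqrt T)$. For $\alpha=1/2$, (R) holds as stated.*

### 4.4 Failure with a Single Particle

Restricting Claim 4.2 to one block does not save it.

**Proposition 4.8.** *Fix $P\ge1$, $n\ge2$, any hyperparameters, $B>0$, and $b\in\mathbb R^n$ with $\|b\|=1/2$. For large enough $M$, the loss*

$$\mathcal L(\theta)=\min\{\|\theta^1\|+\langle b,\theta^1\rangle,\ M\}$$

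*satisfies the hypotheses of Claim 4.2 from every $\|\theta_0\|\le B$, but $\inf_{t\ge1}\mathbb E\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2>0$.*

*Proof sketch.* In the variable $\theta_t/\varepsilon_t$, the noise does not shrink. The iterate therefore cannot concentrate at the zero of the smoothed gradient. See Appendix A.4.

### 4.5 Extension: Bounded Measurable Losses

To cover every loss in the original class, we change the algorithm. We perturb the other blocks while probing, keep the probe and step scales fixed, and raise the temperature over time.

Fix $\sigma>0$. At each step, independently draw the rotations, a standard Gaussian $Z\in\mathbb R^d$, and a radius $\rho$ with the $\chi_{n+1}$ distribution. Let $Z^{[i,u]}$ be $Z$ with block $i$ replaced by $\rho u$. Use

$$C(u)=\mathcal L(\theta_t+\sigma Z^{[i,u]}),\qquad w(u)\propto e^{-C(u)/\sqrt{t+1}},\qquad\theta^i_{t+1}=\theta^i_t+r_s\sum_uw(u)\,u.\tag{2}$$

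**Proposition 4.9.** *Let $\mathcal L$ be bounded and measurable, and put $f(\theta)=\mathbb E\,\mathcal L(\theta+\sigma Z)$. The iterates of (2) satisfy*

$$\min_{1\le t\le T}\mathbb E\|\nabla f(\theta_t)\|^2=O(\log T/\sqrt T).$$

The proof is in Appendix A.5. No compactness assumption is needed.

## 5 Discussion

**Limitations.** Both positive results fall short of Claim 4.2. Theorem 4.6 assumes more regularity on the pieces and depends on the number of contacts. It says little about trajectories that stay near a kink or jump. Proposition 4.9 changes the algorithm and concerns a fixed surrogate. We do not decide (S) for Lipschitz losses with $P\le2$.

**Consequences for the source.** Its Corollary 4.5 is deduced from Claim 4.2 and so loses its proof. Definability alone cannot restore it, because both of our examples are semialgebraic. The examples do not bear on the reported experiments.

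## 6 Conclusion

PolyStep can converge to a non-stationary point of a loss that is convex and piecewise linear throughout the region it explores. The same exact step formula that exposes this failure gives a short convergence proof when the loss is smooth on the scale of the probes.

## References

Anonymous. Training non-differentiable networks via optimal transport. Manuscript under double-blind review. All references to "the source" use this version's numbering.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

D. Kozak, C. Molinari, L. Rosasco, L. Tenorio, and S. Villa. Zeroth order optimization with orthogonal random directions. arXiv:2107.03941, 2021.

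A. T. Le. Training non-differentiable networks via optimal transport. arXiv:2605.01928, revised version, 2026.

A. T. Le, G. Chalvatzaki, A. Biess, and J. Peters. Accelerating motion planning via optimal transport. *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

V. T. Nguyen, G. Gust, and A. T. Le. PolyStepOR: Learning to decide without optimal decisions. arXiv:2609.32465, 2026.

H.-J. M. Shi, S. Tu, Y. Xu, and W. Yin. A primer on coordinate descent algorithms. arXiv:1610.00040, 2016.

J. Warga. Minimizing certain convex functions. *Journal of the Society for Industrial and Applied Mathematics*, 11(3), 1963.

## A Proofs

Throughout, $\Delta$ denotes the change over one step.

### A.1 Proof of Theorem 4.4

The loss is bounded, continuous, and affine on the cells of a finite hyperplane arrangement. It is therefore Lipschitz, semialgebraic and piecewise smooth. Since $F$ is the maximum of three signed sums of the $x_i$, we have $|F|\le3\max_{i\le3}|x_i|$. Blocks $i>3$ have constant costs and never move.

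**Step 1: Each coordinate moves at most halfway.** Suppose $(x_1,x_2,x_3)\in[-B,B]^3$. Then clipping is inactive at all probes. Fix $i\le3$, let $m\le m'$ be the other two coordinates, and put $h=x_i-m$. Then $F=m'+|h|$.

Let $q_j$ be the first coordinate of $u_j$. The identity $|h+y|-|h-y|=2\operatorname{sgn}(hy)\min(|h|,|y|)$ gives

$$a_j=\operatorname{sgn}(hq_j)\,\frac{\gamma}{\varepsilon K}\sum_k\min(|h|,\varepsilon s\lambda_k|q_j|).\tag{3}$$

By (1),

$$\Delta x_i=-\operatorname{sgn}(h)\,r_s\varepsilon\sum_jp_j|q_j|\tanh|a_j|.\tag{4}$$

Since $\tanh|a_j|\le\gamma|h|/\varepsilon$, the coordinate $x_i$ moves toward $m$ by at most $r_s\gamma|h|=|h|/2$.

**Step 2: Monotonicity.** Relabel so that $x_1$ is initially smallest. By Step 1, the updated values satisfy

$$x_1\le x_1^+\le\frac{x_1+x_i}{2}\le x_i^+\le x_i\qquad(i=2,3).$$

By induction, $x_1$ remains smallest, and all three sequences are monotone and stay in $[-B,B]$. Their total variations sum to at most $6B$.

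**Step 3: Finite length.** In block $i\le3$, choose $j$ maximizing $|q_j|$. Since $\sum_jq_j^2=1$, we have $|q_j|\ge n^{-1/2}$. By (3), this $j$ also maximizes $|a_j|$. Lemma 4.3 with $G=\gamma$, together with (4), yields

$$\|\Delta\theta^i\|\le r_s\varepsilon\tanh|a_j|\le n^{3/2}e^{\gamma s_+}|\Delta x_i|.$$

Summing over blocks and times proves conclusion 1.

**Step 4: Non-stationarity.** Let $\mathbf 1\in\mathbb R^d$ have ones in the coordinates $x_1,x_2,x_3$ and zeros elsewhere. Then $F(\theta+\tau\mathbf 1)=F(\theta)+\tau$. By the choice of $M$,

$$\mathcal L_{\varepsilon_t}(\theta_t+\tau\mathbf 1)=\mathcal L_{\varepsilon_t}(\theta_t)+\gamma\tau\qquad(|\tau|<1).$$

The surrogate is differentiable, because $\mathcal L$ is Lipschitz and $\xi$ has a density. Hence $\langle\nabla\mathcal L_{\varepsilon_t}(\theta_t),\mathbf 1\rangle=\gamma$, and Cauchy–Schwarz gives conclusion 2.

Clipping is also inactive near the limit $\theta_\infty$. Every gradient $g$ of $\mathcal L$ there satisfies $\langle g,\mathbf 1\rangle=\gamma$. This equation passes to limits and convex combinations, so $0\notin\partial^c\mathcal L(\theta_\infty)$. □

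### A.2 Proof of Lemma 4.5

The vectors $\iota_iu_j$, taken over all blocks, form an orthonormal basis $v_1,\dots,v_d$. Index $a$, $p$ and $s$ accordingly.

The $\lambda_k$ have mean $1/2$, so the fundamental theorem of calculus gives $a_l=s_l\hat g_l/2$. Here $\hat g_l$ is a weighted average of $\langle\nabla\mathcal L,v_l\rangle$ over points of $Q_t$. Thus (1) becomes

$$\Delta\theta=-\varepsilon_t\sum_l\beta_l\hat g_lv_l,\qquad\beta_l=\frac{r_sp_ls_l}{2}\cdot\frac{\tanh a_l}{a_l},$$

where the last factor is $1$ at $a_l=0$. The bounds in Lemma 4.3 place every $\beta_l$ in a fixed interval $[\beta_-,\beta_+]\subset(0,\infty)$.

By the mean value theorem, $\Delta\mathcal L=\langle g,\Delta\theta\rangle$ for some $g\in\nabla\mathcal L(Q_t)$. Its coordinates $g_l=\langle g,v_l\rangle$ satisfy $|g_l-\hat g_l|\le\delta_t$, so $2g_l\hat g_l\ge g_l^2-\delta_t^2$. Therefore

$$\Delta\mathcal L\le-\tfrac12\varepsilon_t\beta_-\|g\|^2+\tfrac12\varepsilon_td\beta_+\delta_t^2.$$

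Finally, $\Gamma_t\le\|g\|+\delta_t$ gives $\|g\|^2\ge\Gamma_t^2/2-\delta_t^2$. □

### A.3 Proof of Theorem 4.6

**Step 1: Telescoping.** At a free time, $Q_t$ has positive distance from $\mathcal D$. Differentiating under the expectation gives $\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|\le\Gamma_t$. Also $\delta_t\le H(2A\varepsilon_t)^\alpha$, and $\sum_{t\le T}\varepsilon_t^{1+2\alpha}=O(\ell_T)$. Since $\mathcal L$ is bounded, Lemma 4.5 gives

$$c_1\sum_{\text{free }t\le T}\varepsilon_t\Gamma_t^2\le O(\ell_T)+\sum_{\text{contacts }t\le T}|\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)|,\tag{5}$$

with all sums starting at $t=1$.

**Step 2: Rates.** For (a), each contact contributes at most $2\|\mathcal L\|_\infty$ to (5). The free times have total weight $\sum\varepsilon_t\ge T\varepsilon_T/2=\Omega(\sqrt T)$. Dividing proves the bound.

For (b), $\mathcal L$ is Lipschitz on a neighborhood of $U$. At a contact, both $|\Delta\mathcal L|$ and $\varepsilon_t\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2$ are then $O(\varepsilon_t)$. Hence

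$$\sum_{t=1}^T\varepsilon_t\|\nabla\mathcal L_{\varepsilon_t}(\theta_t)\|^2=O\Big(\ell_T+\sum_{\text{contacts }t\le T}\varepsilon_t\Big).$$

Take expectations and divide by $\sum_{t=1}^T\varepsilon_t$.

**Step 3: Limit points.** Under the hypotheses of (c), (5) gives $\sum_{\text{free }t}\varepsilon_t\Gamma_t^2<\infty$. At free times, Lemma 4.3 with $G=\Gamma_t$ gives $\|\Delta\theta\|=O(\varepsilon_t\Gamma_t)$.

Suppose a limit point $\theta^\star$ is not stationary. Then $\|\nabla\mathcal L\|$ is bounded away from zero on $V\setminus\mathcal D$, for some ball $V$ of radius $2r$ about $\theta^\star$. At free times with $\theta_t\in V$, both $\varepsilon_t$ and $\|\Delta\theta\|$ are therefore $O(\varepsilon_t\Gamma_t^2)$. Both are summable over those times.

Choose a time after the last contact at which the iterate is within $r$ of $\theta^\star$. Choose it so late that the remaining steps starting in $V$ have total length less than $r$. The trajectory then never leaves $V$. This forces $\sum_t\varepsilon_t<\infty$, a contradiction. □

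### A.4 Proof of Proposition 4.8

Only the first block moves, so take $P=1$. Put $J(\theta)=\|\theta\|+\langle b,\theta\rangle$. The loss $\min(J,M)$ is piecewise smooth, with $\mathcal D=\{0\}\cup\{J=M\}$.

**Step 1: Bounded iterates.** First run the algorithm on $J$. We have $\|\theta\|/2\le J(\theta)\le3\|\theta\|/2$, and $1/2\le\|\nabla J\|\le3/2$ off the origin.

If $\|\theta_t\|\ge\Lambda\varepsilon_t$ with $\Lambda>A$, then $\delta_t\le4A/\Lambda$. For a large fixed $\Lambda$, Lemma 4.5 shows that $J$ does not increase at such a step. At any other step, $\|\theta_{t+1}\|\le(\Lambda+A)\varepsilon_0$. Hence

$$\|\theta_t\|\le3\max\{B,(\Lambda+A)\varepsilon_0\}\quad\text{for all }t.$$

For large $M$, clipping therefore changes neither the iterates nor the surrogate near them.

**Step 2: Rescaling.** Put $z_t=\theta_t/\varepsilon_t$ and $\Phi(z)=\mathbb E\,J(z+\xi)$. By homogeneity,

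$$\nabla\mathcal L_{\varepsilon_t}(\theta_t)=\nabla\Phi(z_t),\qquad z_{t+1}=\kappa_t\big(z_t+r_sW(z_t)\big),\qquad\kappa_t=\frac{\varepsilon_t}{\varepsilon_{t+1}}\in[1,\sqrt2].$$

Here $W(z)$ is the softmax direction at temperature one for the costs $K^{-1}\sum_kJ(z+s\lambda_ku)$.

The gradient $\nabla\Phi(z)=b+\mathbb E\big[(z+\xi)/\|z+\xi\|\big]$ is bounded and continuous, and $\liminf_{\|z\|\to\infty}\|\nabla\Phi(z)\|\ge1/2$. For $z\ne z'$, the vectors $z+\xi$ and $z'+\xi$ are almost surely not parallel. The strict triangle inequality then makes $\Phi$ strictly convex, so $\nabla\Phi$ has at most one zero.

**Step 3: The step has no atoms.** Fix $z$. For almost every rotation, $\langle b,\cdot\rangle$ has a unique minimizer among the $\pm u_j$, and $z+s\lambda_ku\ne0$ for every vertex $u$ and all $s>0$. For such a rotation, $W(z)$ is real-analytic in $s\in(0,\infty)$.

As $s\to0$, the costs become equal and $W(z)\to0$. As $s\to\infty$, the cost of $u$ is $\frac s2(1+\langle b,u\rangle)+O(1)$, so $W(z)$ tends to a unit vector. This analytic function is thus nonconstant, and it takes each value at most countably often. Since $s$ has a density and is independent of the rotation, $W(z)$ has no atoms.

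**Step 4: A uniform lower bound.** Define

$$\Psi(z,\kappa)=\mathbb E\big\|\nabla\Phi\big(\kappa(z+r_sW(z))\big)\big\|^2\quad\text{on }\mathbb R^n\times[1,\sqrt2].$$

It is continuous by dominated convergence, and positive by Steps 2 and 3. Since $\|W\|\le1$, it exceeds $1/8$ outside a compact set. Thus $\inf\Psi>0$, and for all $t\ge0$,

$$\mathbb E\|\nabla\mathcal L_{\varepsilon_{t+1}}(\theta_{t+1})\|^2=\mathbb E\,\Psi(z_t,\kappa_t)\ge\inf\Psi.\qquad\square$$

### A.5 Proof of Proposition 4.9

Differentiating the Gaussian density shows that $f$ has bounded gradient and Hessian, with $\sigma\nabla f(\theta)=\mathbb E[\mathcal L(\theta+\sigma Z)Z]$.

Write the block $Z^i$ in polar coordinates and put $\mu=\mathbb E\|Z^i\|$. Multiplying the $\chi_n$ density by the radius gives $\mu$ times the $\chi_{n+1}$ density. Each $\pm u_j$ is uniform on the sphere, so the costs in (2) satisfy

$$\mathbb E[C(u_j)u_j\mid\theta_t]=-\mathbb E[C(-u_j)u_j\mid\theta_t]=\frac\sigma\mu\nabla_if(\theta_t).$$

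Put $\tau=\sqrt{t+1}$. Identity (1) holds with $\tau$ in place of $\varepsilon$. The costs are bounded, so $a_j=O(1/\tau)$ and $p_j=1/n+O(1/\tau)$. Hence $W^i=-n^{-1}\sum_ja_ju_j+O(\tau^{-2})$, and

$$\mathbb E[\Delta\theta\mid\theta_t]=-\frac{r_s\sigma}{\mu\tau}\nabla f(\theta_t)+O(\tau^{-2}),\qquad\|\Delta\theta\|=O(\tau^{-1}).$$

Taylor's theorem now gives

$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\frac{r_s\sigma}{\mu\sqrt{t+1}}\,\mathbb E\|\nabla f(\theta_t)\|^2+O\Big(\frac1{t+1}\Big).$$

Sum over $1\le t\le T$, use the boundedness of $f$, and divide by $\sum_{t=1}^T(t+1)^{-1/2}=\Theta(\sqrt T)$. □
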